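\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\plan}{\mathbf{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ch}{\mathrm{c}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\red}{\widetilde{\Gamma}}
\numberwithin{equation}{section}

\title{A uniqueness theorem for variance attribution\\ in extensive-form games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The usual variance components of a game depend on how random choices are coupled across lines of play that never occur together. For finite games with perfect recall, we prove that exactly one way of attributing variance to a player (i) is determined by the law of that player's own record and the outcome, (ii) lies between the player's main and total effects, and (iii) is additive over independent hands. It is the variance of the player's summed advantages. In a match of $n$ hands with rewards in $[-1,1]$, conditions (i) and (ii) alone force this value to within $7+\frac43\log n$, whatever the size of the game, and the logarithm is necessary. In contrast, when chance is also credited with its interactions, it is undecidable whether chance accounts for most of the variance of a one-deal game for every coupling and every number of rounds.
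\end{abstract}

\section{Introduction}

A court that classifies poker and a designer who tunes a card game both want to know how much of the result is due to chance. For a numerical answer to be useful, it should be a property of the game and of the way it is played. Two analysts who agree on the distribution of everything observable should report the same number.

Many answers are based on the results of a population of players \cite{levitt,getty,gilbert}. Cloud and Laber \cite{cloud} instead work inside the game tree. They collect all the choices that a player would make into one random vector and compute the variance of the outcome explained by that vector. For the chance player in poker, their estimates are typically at most 2\% of the total. They also point out that this component omits interactions and finds no luck in Rock Paper Scissors. Goodman et al.\ \cite{goodman} measure a related effect of the random seed in tabletop games. Components of this kind appear in causal inference as well \cite{janzing,gao}. Gao and Zhao \cite{gao} axiomatize the total effect, observe that in a causal model it is only partially identified, and identify it by assuming comonotonicity. Saarela and Karvanen \cite{saarela} study identification when an order of conditioning is chosen as part of the estimand.

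We ask which attributions of variance are possible with no assumption about unobservable couplings. We first determine how far the component of \cite{cloud} is from being identified. In a long match against opponents who randomize, its value per hand can be anything strictly between zero and an explicit number $S_i$, with no change in the distribution of play. We then prove that $S_i$ is the only attribution that is model-free, lies between the main and total effects, and is additive over hands. If additivity is dropped, the first two conditions still determine the attribution in a match of $n$ hands with bounded rewards, up to an error of order $\log n$. This order is optimal, and the bound does not involve the size or depth of the tree. These results cover all finite games with perfect recall and fixed policies.

The number $S_i$ is the variance of a sum of advantages. Such sums are familiar as control variates for evaluating poker agents \cite{divat,mivat,aivat,davis}, and Pan and Sch\"olkopf \cite{pan} use them to split returns in Markov decision processes into skill and luck. Our contribution is the theorem that no other choice is available, with its sharp quantitative form. The resulting measure of luck assigns all the variance of Rock Paper Scissors to luck, and published poker experiments give bounds on it. Finally, we show that the other natural repair, crediting chance with its interactions, makes predominance of chance undecidable for a class of games in which one deal is followed by arbitrarily many rounds.

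\section{Extensive-form games}

Our notation mostly follows \cite{cloud}. Let $\Gamma$ be a finite extensive-form game with perfect recall, with ordinary players $\mathcal N$ and a chance player $\ch$. The word ``player'' includes chance. Player $i$ has information states $\U^i$, which for chance are single nodes, and a fixed policy $\pi^i(a|u)$. We delete actions of probability zero, so that every node can be reached.

The {\em record} $R^i(z)$ of player $i$ in a terminal history $z$ is the list of pairs $(u,a)$ of information states and actions of $i$ along $z$. Put
\[
\eta^i(z)=\prod_{(u,a)\in R^i(z)}\pi^i(a|u),\qquad \eta^{-i}(z)=\prod_{j\ne i}\eta^j(z),\qquad \eta(z)=\eta^i(z)\,\eta^{-i}(z).
\]
A play of the game is a random history $Z\sim\eta$. Its outcome is $Y=r(Z)$ for a real reward function $r$, and we write $R^i=R^i(Z)$. Variance is denoted by $V$.

For $u\in\U^i$, let $\eta(u)$ be the probability that $u$ is reached. Let $\eta^i(u)$ be the product of the probabilities of $i$'s own actions leading to $u$, and let $\eta^{-i}(u)=\eta(u)/\eta^i(u)$. Write $v(u)$ for the mean of $Y$ given that $u$ is reached, and $q(u,a)$ for its mean given also that $a$ is played there. The {\em advantage} and its variance are
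\[
D(u,a)=q(u,a)-v(u),\qquad \sigma^2(u)=\sum_a\pi^i(a|u)\,D(u,a)^2 .
\]

The {\em match} $\Gamma^n$ consists of $n$ successive hands of $\Gamma$ played with the same policies. Each finished hand is shown to all players, and the outcome is the sum of the $n$ outcomes. Thus an information state of the match has the form $(z_1,\dots,z_{k-1},u)$, and the hands are independent.

\section{Variance attribution for game outcomes}

\subsection{Policies and their implementations}

A {\em plan} $\plan^i=[A(u)]_{u\in\U^i}$ names an action at every information state of $i$. Let $I^i_z$ indicate that the plan agrees with $R^i(z)$. A random plan is an {\em implementation} of $\pi^i$ if $P(I^i_z=1)=\eta^i(z)$ for all $z$. These are the mixed strategies equivalent to $\pi^i$ in the sense of Kuhn \cite{kuhn}. They all produce the same distribution of play, whatever the opponents do. Plans of different players are always independent.

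Given implementations for all players, the {\em main effect} and {\em total effect} \cite{sobol} of player $i$ are
\[
M_i=V[E(Y|\plan^i)],\qquad T_i=E[V(Y|\plan^{-i})].
\]
The main effect is the variance component of Cloud and Laber. When the entries $A(u)$ are independent, they show that
\begin{equation}\label{eq:cl}
M_i=\sum_{u\in\U^i}\eta(u)\,\eta^{-i}(u)\,\sigma^2(u).
\end{equation}
A deck shuffled before the hand is a different implementation, since it gives the same river card after every sequence of bets.

The difference matters even in small games. Suppose that a player opens one of $k$ boxes uniformly at random, with $k$ even, and chance then pays $\pm1$ with equal probabilities. If chance uses a separate coin for each box, then $M_\ch=1/k$. If it uses one coin for all boxes, then $M_\ch=1$. If it makes a random half of the boxes winners, then $M_\ch=0$. No record of play distinguishes the three. The Shapley effect \cite{owen}, here $(1+M_\ch)/2$, has the same defect.

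\subsection{Attribution rules}

An {\em attribution rule} assigns a real number $\Phi_i$ to every player of every game, given the policies, their implementations and the reward function. We consider three conditions.

\begin{itemize}
\item[(A1)] {\em Model-free.} $\Phi_i$ is determined by the joint law of $(R^i,Y)$.
\item[(A2)] {\em Between the main and total effects.} $M_i\le\Phi_i\le T_i$.
\item[(A3)] {\em Additive.} If every player uses an independent copy of the same implementation in each hand, then $\Phi_i(\Gamma^n)=n\,\Phi_i(\Gamma)$.
\end{itemize}

Condition (A1) is necessary if $\Phi_i$ is to be estimated consistently from the hand histories of player $i$. Condition (A2) credits a player with what the player's randomness explains alone, and with nothing that is explained without it. It leaves open how interactions are shared. Main, total and Shapley effects all satisfy (A2) and (A3). We assume no continuity, no symmetry between players, and no particular dependence on $r$.

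Define
\begin{equation}\label{eq:S}
L^i=\sum_{(u,a)\in R^i}D(u,a),\qquad S_i=\sum_{u\in\U^i}\eta(u)\,\sigma^2(u).
\end{equation}
Then $S_i=V(L^i)$ by Lemma \ref{lem:basic} below. The sum is \eqref{eq:cl} without the factor $\eta^{-i}(u)$, and it can be evaluated in time linear in the size of the tree. Put $b_n=7+\frac43\log n$. Our main result is the following.

\begin{theorem}\label{thm:main}
On finite games with perfect recall, $S_i$ is the only attribution rule that satisfies (A1), (A2) and (A3). If $|r|\le1$, then every rule that satisfies (A1) and (A2) obeys
\begin{equation}\label{eq:main}
|\Phi_i(\Gamma^n)-nS_i(\Gamma)|\le b_n\qquad\text{for all }n\ge1.
\end{equation}
For one such rule and one game with $|r|\le1$, the left side is at least $\frac18\log(1+n/2)$ for all $n$.
\end{theorem}

The central step is to find the range of the main effect, a question that involves no axioms.

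\begin{theorem}\label{thm:range}
Let $|r|\le1$. As the implementation of player $i$ in $\Gamma^n$ varies, $M_i(\Gamma^n)$ fills a closed interval. Its upper endpoint lies in $[nS_i-b_n,\,nS_i]$. If some other player randomizes, its lower endpoint stays bounded as $n\to\infty$.
\end{theorem}

The implementation that nearly attains $nS_i$ reads all of the player's actions from one Brownian path. Whichever information states the opponents steer toward, the advantages accumulate along that same path. The opponents still influence how quickly the path is used up, and rescaling it from hand to hand limits the resulting loss to $O(\log n)$.

For a single game we can describe all rules that satisfy the first two conditions.

\begin{proposition}\label{prop:single}
There are two rules $\underline\Phi_i\le S_i\le\overline\Phi_i$ satisfying (A1), such that a rule satisfying (A1) also satisfies (A2) if and only if it always lies between them. The lower rule is the maximum of $M_i$ over implementations. Both can be computed with a number of arithmetic operations polynomial in the size of the tree.
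\end{proposition}

Proofs are given in Appendices \ref{app:basic}--\ref{app:main}. Each condition is needed for uniqueness. The rule $M_i$ fails only (A1), the zero rule fails only (A2), and $\underline\Phi_i$ fails only (A3).

\section{Analysis of heads-up no-limit poker}

The quantity $S_i$ can be bounded from data without knowing $q$ or $\eta$. Call a function $f(u,a)$ {\em centered} for player $i$ if $\sum_a\pi^i(a|u)f(u,a)=0$ for all $u\in\U^i$, and put $L_f=\sum_{(u,a)\in R^i}f(u,a)$. Let $\widehat Y$ be any function of $Z$ that has the same mean as $Y$ under every policy of player $i$, the other policies being fixed. We show in Appendix \ref{app:basic} that
\begin{equation}\label{eq:data}
V(Y)-V(Y-L_f)\ \le\ S_i\ \le\ V(\widehat Y).
\end{equation}
A poor choice of $f$ or $\widehat Y$ weakens these bounds but does not invalidate them.

Both sides have already been measured for another purpose. The MIVAT estimator \cite{mivat} has the form $Y-L_f$ for the chance player. The AIVAT estimator \cite{aivat} is a valid $\widehat Y$ for the player whose policy it does not use. Table \ref{tab:poker} applies \eqref{eq:data} to one million self-play hands reported by Burch et al.\ \cite{aivat}. Seats are assigned by chance in their model, so the last row holds for both agents by symmetry.

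\begin{table}[h]
\centering
\begin{tabular}{lrl}
\toprule
Estimator & Standard deviation & Implication \\
\midrule
Chips won & 25.962 & \\
MIVAT & 21.293 & $S_\ch\ge0.32\,V(Y)$ \\
AIVAT & 8.095 & $S_i\le0.10\,V(Y)$ for each agent \\
\bottomrule
\end{tabular}
\caption{Bounds, up to sampling error, from Figure 4 of the arXiv version of \cite{aivat}.}\label{tab:poker}
\end{table}

By Theorem \ref{thm:range}, one honest dealer would have a main effect near zero per hand in a long match between these agents. Another, indistinguishable from the first, would explain more than 30\% of the variance. For the human matches studied in \cite{cloud}, the DeepStack authors report that AIVAT reduces the standard deviation by 85\% \cite{deepstack}. Taken at face value, this pooled figure limits the share of the humans' own choices to about 2.3\%.

\section{A three-way decomposition for assessing luck}

The sums $L^i$ of different players are orthogonal, and $E(YL^i)=S_i$ (Lemma \ref{lem:basic}). Writing $H=V(Y-\sum_iL^i)$, we obtain
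\begin{equation}\label{eq:three}
V(Y)=\underbrace{\sum_{i\in\mathcal N}S_i}_{\text{decisions}}+\underbrace{S_\ch}_{\text{chance moves}}+\underbrace{H}_{\text{hidden information}} .
\end{equation}
With perfect information the advantages telescope to $Y-E(Y)$, so $H=0$. The three terms parallel the sources of uncertainty listed by Elias et al.\ \cite{elias,gilbert}: fluctuating performance, overt randomizers and simultaneous decisions.

We propose $S_\ch+H$ as the amount of luck. It is the variance left after each ordinary player receives the share required by Theorem \ref{thm:main}. Its division into two terms depends on where the tree places the chance moves, but the sum depends only on the laws of $(R^i,Y)$ for $i\in\mathcal N$. Under uniform play it equals $V(Y)$ in Rock Paper Scissors, and also when one player of that game is replaced by chance. These are the two examples for which Cloud and Laber found their component inadequate. In Table \ref{tab:poker} it is at least 80\% of $V(Y)$.

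The term $H$ also limits what can be gained by weakening (A1). Suppose that a rule may depend on the whole game and all policies, but not on their implementations. If it satisfies (A2), (A3) and $\sum_i\Phi_i\le V(Y)$, then
\[
S_i\le\Phi_i\le S_i+H .
\]
The first inequality follows from Theorem \ref{thm:range} on letting $n\to\infty$. The second follows from the first, applied to the other players, and \eqref{eq:three}. So the weaker condition still gives $\Phi_i=S_i$ in games of perfect information.

\section{Interactions and the predominance test}

Cloud and Laber suggest comparing the share of chance with 50\%. To include interactions in this test, one would use the total effect $T_\ch$. It does not depend on how chance is implemented, but it does depend on how the players implement their policies. A verdict based on the rules and policies must therefore hold for all implementations.

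A {\em one-deal game} is specified by a finite set of cards, two finite action sets with rational probability distributions, and a rational payoff table $g(x,y,a,b)$. Chance deals independent uniform cards $x$ and $y$ to two players, who then play $m$ rounds. Each sees only his or her own card and actions, and follows the policy of drawing every action from the given distribution. The outcome is $Y=\sum_{t=1}^m g(x,y,a_t,b_t)$.

\begin{theorem}\label{thm:undec}
No algorithm decides, given a one-deal game, whether $T_\ch>V(Y)/2$ for every $m$ and all implementations of the policies.
\end{theorem}

The games are entirely classical. Nevertheless, the correlations between what a plan would do with different cards form matrices that can imitate quantum measurements. Appendix \ref{app:undec} uses this to derive the theorem from $\mathrm{MIP}^*=\mathrm{RE}$ \cite{mip}.

\section{Discussion}

A large value of $S_i$ does not mean that player $i$ is skillful. It means that the player mixes actions of unequal value. A best response has $S_i=0$, so at an equilibrium of a two-player zero-sum game all the variance is luck in our sense. Differences in skill appear in $E(Y)$, and comparing them with luck requires a population of players, as in \cite{cloud,gilbert}.

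The main effect remains meaningful when a seed is actually replayed, as in duplicate tournaments. It is then a property of the dealing mechanism. Theorem \ref{thm:range} and \eqref{eq:data} show that, per hand of a long match, the best mechanism explains as much variance as the best control variate for chance removes. Our mechanism uses the values $q$, so it establishes what is possible and is not a practical way to deal.

The rounds in Theorem \ref{thm:undec} share one deal. We do not know whether the smallest total effect of chance per hand is computable for long matches of independent hands.

\appendix

\section{Basic identities}\label{app:basic}

The condition defining an implementation extends from records to their initial segments: work backwards, summing over the actions at a following information state. Consequently, given the other players' plans and given that play has reached a node of $u\in\U^i$, the action of $i$ has law $\pi^i(\cdot|u)$. Also, with $I^{-i}_z=\prod_{j\ne i}I^j_z$,
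\begin{equation}\label{eq:cond}
P(Z=z\,|\,\plan^i)=I^i_z\,\eta^{-i}(z),\qquad P(Z=z\,|\,\plan^{-i})=I^{-i}_z\,\eta^i(z).
\end{equation}

Fix $i$. The {\em reduced game} $\red$ is a game of perfect information between $i$ and a new player $e$. Player $e$ has a node for each initial segment of a record of $i$, the empty segment being the root. At that node, $e$ announces what happens next: either the next information state $u$ of $i$, or the terminal history $z$ if $i$ has no further move. The policy of $e$ is the conditional law of this announcement in $\Gamma$. After $u$ is announced, $i$ moves according to $\pi^i(\cdot|u)$. After $z$ is announced, the game ends with reward $r(z)$.

By perfect recall, $\red$ is a tree with one node for each $u\in\U^i$ and one leaf for each $z$. It has the same $\eta$, $\eta^i$, $\eta^{-i}$ and $R^i$ as $\Gamma$. Player $i$ therefore has the same advantages and the same implementations in both games and, by \eqref{eq:cond}, the same conditional law of $Z$ given $\plan^i$. In $\red$ the advantages are the increments of the conditional mean of $Y$ along the play, so
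\begin{equation}\label{eq:tele}
Y-E(Y)=L^i+L^e,\qquad V(Y)=S_i+S_e .
\end{equation}

\begin{lemma}\label{lem:basic}
For all implementations and all functions $f$ centered for $i$:
\begin{enumerate}
\item[(a)] $E(L_f|\plan^{-i})=0$;
\item[(b)] $V(L^i)=S_i$, $E(YL_f)=E(L^iL_f)$, and $E(L^iL^j)=0$ for $j\ne i$;
\item[(c)] $E(Y|\plan^i)=E(Y)+E(L^i|\plan^i)$;
\item[(d)] $M_i\le S_i\le T_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
The terms of $L_f$ are martingale differences along the play, also conditionally on $\plan^{-i}$. This gives (a), and shows that terms belonging to different nodes are orthogonal. Hence $E(L^iL^j)=0$ and
\[
E(L^iL_f)=\sum_{u\in\U^i}\eta(u)\sum_a\pi^i(a|u)\,D(u,a)f(u,a).
\]
The same expression with $q$ in place of $D$ is $E(YL_f)$. The two agree because $f$ is centered, and taking $f=D$ completes (b).

In $\red$, statement (c) follows from \eqref{eq:tele} and from (a) applied to $e$. It concerns only the conditional law of $Z$ given $\plan^i$, so it holds in $\Gamma$ too. By (c) and Jensen's inequality, $M_i\le S_i$. By (a), (b) and Cauchy--Schwarz,
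\[
S_i=E\{L^i\,[Y-E(Y|\plan^{-i})]\}\le\sqrt{S_iT_i},
\]
which completes (d).
\end{proof}

We can now prove \eqref{eq:data}. By (b), $V(Y)-V(Y-L_f)=S_i-V(L^i-L_f)\le S_i$. For small $|t|$, the function $\pi^i(a|u)[1+tD(u,a)]$ is a policy, and the derivative of the corresponding $\log\eta(Z)$ at $t=0$ is $L^i$. Differentiating $E_t(Y-\widehat Y)=0$ gives $S_i=E(\widehat YL^i)\le[V(\widehat Y)S_i]^{1/2}$.

\section{Range of the main effect}\label{app:range}

We prove Theorem \ref{thm:range}. Write $S=S_i(\Gamma)\le1$. The advantage of $a$ at $(z_1,\dots,z_{k-1},u)$ is $D(u,a)$, so $S_i(\Gamma^n)=nS$. Lemma \ref{lem:basic} gives $M_i(\Gamma^n)\le nS$.

The laws of implementations form a polytope. By \eqref{eq:cond}, $E(Y|\plan^i)$ is a fixed function of the plan with a fixed mean. Its variance is thus affine on this polytope and fills a closed interval. For independent entries, \eqref{eq:cl} gives
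\[
M_i(\Gamma^n)\le S\sum_{k=0}^{n-1}\rho^k,\qquad \rho=\sum_z\eta(z)\,\eta^{-i}(z).
\]
If another player randomizes, then $\rho<1$ and the sum is bounded. It remains to construct an implementation with $M_i(\Gamma^n)\ge nS-b_n$.

\paragraph{The implementation.}
We use Skorokhod's embedding \cite{skorokhod}. Since $D(u,\cdot)$ has mean zero, $\pi^i(\cdot|u)$ is a mixture of distributions that also give it mean zero and are supported either on one action with $D=0$ or on two actions with $D(u,a)<0<D(u,a')$. Fix such a mixture for each $u\in\U^i$. The {\em seed} consists of a standard Brownian motion $W$ and, for each information state of $i$ in the match, an independent choice of a component of the mixture.

Let $h_1,\dots,h_n$ be positive constants, to be chosen below. In the hand played when $m$ hands remain, itself included, we use $h=h_m$. By perfect recall the information states of $i$ form a forest. Each starts at the time $t$ at which its parent stopped, or at $t=0$ if it has no parent. If its component has one action, it selects that action and stops at once. Otherwise it runs $\sqrt h\,(W_{t+s}-W_t)$ until this process hits $D(u,a)$ or $D(u,a')$, selects the corresponding action, and stops. Call $\theta=hs$ its {\em duration}.

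Along any fixed branch of the forest, the pairs (action, duration) are independent by the strong Markov property. By Brownian scaling, the law of each pair depends only on $u$. The action has law $\pi^i(\cdot|u)$, so we have defined an implementation. Given the component, $\theta$ is zero or the exit time of standard Brownian motion from an interval of length at most 2. The expected exit time is at most 1 from any starting point. Since $\theta^2=2\int_0^\theta(\theta-s)\,ds$, the Markov property and Wald's identity give
\begin{equation}\label{eq:exit}
E\theta=\sigma^2(u),\qquad E\theta^2\le2\sigma^2(u).
\end{equation}

\paragraph{The duration of a hand.}
Play the match against the other players' plans, which are independent of the seed. A given terminal history occurs exactly when those plans agree with it and the prescribed actions are selected along one fixed branch of the forest. Conditionally on that history, the durations along it are therefore independent, and the law of each depends only on its pair $(u,a)$. The hands are i.i.d., so their total durations $\Theta_1,\dots,\Theta_n$ are i.i.d., with a law that does not depend on the $h_m$.

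Write $\Theta=\sum_j\theta_j$ for one hand, and let $D_j$ be its successive advantages. By \eqref{eq:exit}, $E\Theta=S$ and $E\sum_j\theta_j^2\le2S$. Condition on the record of this hand through its $j$th action, and on $\theta_j$. Then $\sum_{l>j}\theta_l$ has the same mean as $\sum_{l>j}D_l^2$. In $\red$ these $D_l$ are among the remaining martingale increments of $Y$. So this mean is at most the conditional variance of $Y$, which is at most 1. Hence $E\sum_{j<l}\theta_j\theta_l\le S$ and $E\Theta^2\le4S$. Setting $\phi(h)=Ee^{-\Theta/(2h)}$ and using $1-e^{-x}\ge x-x^2/2$ for $x\ge0$, we get
\begin{equation}\label{eq:phi}
1-\phi(h)\ge\frac S{2h}\Big(1-\frac1h\Big).
\end{equation}

\paragraph{A test variable.}
Let $t_0=0$ and $t_k=t_{k-1}+\Theta_k/h_{n-k+1}$. These are stopping times for the filtration of $W$, enlarged at time zero by the mixture choices and the other players' plans. The summed advantage of $i$ in the match is
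\[
L=\int_0^\infty G_t\,dW_t,\qquad G_t=\sum_{k=1}^n\sqrt{h_{n-k+1}}\;\mathbf 1(t_{k-1}<t\le t_k),
\]
and $E\int G_t^2\,dt=nS<\infty$. The variable $\xi=\int_0^\infty e^{-t/2}\,dW_t$ is standard normal and is a function of the seed. Play depends on the seed only through the plan. Lemma \ref{lem:basic}(c) and Cauchy--Schwarz thus give $M_i(\Gamma^n)\ge[E(L\xi)]^2$. By the It\^o isometry,
\[
E(L\xi)=\sum_{k=1}^n2\sqrt{h_{n-k+1}}\;E\big(e^{-t_{k-1}/2}-e^{-t_k/2}\big).
\]
Since the $\Theta_k$ are i.i.d., this equals $c_n$, where $c_0=0$ and
\[
c_m=2\sqrt{h_m}\,[1-\phi(h_m)]+\phi(h_m)\,c_{m-1}.
\]

\paragraph{Choice of the constants.}
Put $s(c)=\max(c,2)$ and $f(c)=2s(c)+8/[3s(c)]$. Choose $h_m=s(c_{m-1})^2$ recursively. With $s=s(c_{m-1})$, inequality \eqref{eq:phi} gives
\[
c_m-c_{m-1}=(2s-c_{m-1})[1-\phi(s^2)]\ge\frac S{2s}\Big(1-\frac1{s^2}\Big)\ge\frac S{f(c_{m-1})},
\]
because $(1-s^{-2})^{-1}\le1+4/(3s^2)$ for $s\ge2$. The function $f$ is nondecreasing, so $F(c)=\int_0^cf$ satisfies $F(c_m)-F(c_{m-1})\ge S$. Therefore $F(c_n)\ge nS$.

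For $0\le c\le2$ we have $F(c)=\frac{16}3c\le c^2+\frac{20}3$. For $c\ge2$ we have $F(c)=c^2+\frac{20}3+\frac83\log(c/2)$. Since $c_n^2\le M_i(\Gamma^n)\le n$, in both cases
\[
nS\le F(c_n)\le M_i(\Gamma^n)+\tfrac{20}3+\tfrac43\log n .
\]
This proves Theorem \ref{thm:range}. \qed

\section{Extreme rules for a single game}\label{app:single}

Consider a game of perfect information and a player $j$. Define a law $\nu_s$ on $\R$ for each node $s$, starting from the leaves. At a leaf $z$ it is the point mass at $r(z)$. At a node of $j$ it is the mixture of the children's laws, weighted by the policy. At any other node, its quantile function is the policy-weighted average of the children's quantile functions.

\begin{lemma}\label{lem:quant}
The maximum of $M_j$ over implementations is the variance of $\nu_{\mathrm{root}}$.
\end{lemma}

\begin{proof}
We show by induction that, in the subgame at $s$, the variable $E(Y|\plan^j)$ is dominated by $\nu_s$ in convex order, and has law $\nu_s$ for some implementation.

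At a node of $j$, conditioning on the action there gives an implementation in the chosen subgame. Convex order is preserved by mixtures, and using an extremal implementation in each subgame gives equality.

At any other node, the plan restricts to an implementation in every subgame, and $E(Y|\plan^j)$ is the weighted sum of the corresponding conditional means. For variables of equal mean, convex order is equivalent to the ordering of the upper quantile integrals $\int_p^1Q(t)\,dt$ for all $p$. These integrals are subadditive, and additive for comonotone summands \cite{dhaene}. This gives domination. Any coupling of implementations in the subgames is an implementation. Coupling extremal ones so that their conditional means are comonotone gives equality.
\end{proof}

To prove Proposition \ref{prop:single}, define
\[
\underline\Phi_i=\max M_i(\red),\qquad \overline\Phi_i=V(Y)-\max M_e(\red)=\min T_i(\red).
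\]
By Appendix \ref{app:basic}, $\underline\Phi_i=\max M_i(\Gamma)$ and $\underline\Phi_i\le S_i\le\overline\Phi_i$. The law $\nu_s$ has no more atoms than there are leaves below $s$, which gives the claim about computation. Merging sibling leaves of equal reward changes none of the laws $\nu_s$, and after this merging $\red$ is determined by the law of $(R^i,Y)$. So both rules satisfy (A1).

A rule satisfying (A1) has the same value in $\Gamma$ as in $\red$, under any implementations. If it also satisfies (A2), it lies in $[\underline\Phi_i,\overline\Phi_i]$.

For the converse we already have $M_i(\Gamma)\le\underline\Phi_i$, and we need $T_i(\Gamma)\ge\overline\Phi_i$. Given $\plan^{-i}$, what follows any initial segment of a record compatible with $\plan^{-i}$ is determined. Completing these choices arbitrarily defines a plan for $e$ with $I^e_z=I^{-i}_z$ for all $z$. It is an implementation, and by \eqref{eq:cond} its main effect is $V[E(Y|\plan^{-i})]=V(Y)-T_i(\Gamma)$. \qed

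\section{Proof of uniqueness}\label{app:main}

We prove Theorem \ref{thm:main}. The rule $S_i$ satisfies (A1) by \eqref{eq:S}, (A2) by Lemma \ref{lem:basic}, and (A3) because $S_i(\Gamma^n)=nS_i(\Gamma)$. For uniqueness we squeeze an arbitrary rule between two constructions on many copies of the game, a pattern familiar from uniqueness theorems for entanglement measures \cite{dhr}.

Let $\Phi$ satisfy (A1) and (A2), and let $|r|\le1$. By (A1), $\Phi_i(\Gamma^n)$ does not depend on the implementations. So (A2) and Theorem \ref{thm:range} give $\Phi_i(\Gamma^n)\ge nS_i-b_n$.

The record of $i$ and the outcome have the same joint law in $\Gamma^n$ and in the match $\red^{\,n}$. Apply Theorem \ref{thm:range} to player $e$ in the latter. For the resulting implementation, \eqref{eq:tele} gives
\[
\Phi_i(\Gamma^n)=\Phi_i(\red^{\,n})\le T_i(\red^{\,n})=nV(Y)-M_e(\red^{\,n})\le nV(Y)-nS_e+b_n=nS_i+b_n .
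\]
This proves \eqref{eq:main}. Since $M_i$, $T_i$ and $S_i$ are quadratic in $r$, the same argument applies to any reward function, with $b_n\max|r|^2$ in place of $b_n$. If (A3) holds, dividing by $n$ and letting $n\to\infty$ gives $\Phi_i=S_i$.

For sharpness, let a player choose a stake of 0 or 1 uniformly, after which chance draws a fair sign. Let $Y$ be their product, so that $S_\ch=1/2$. Put $w_n=\underline\Phi_\ch(\Gamma^n)\le n/2$ and $w_0=0$. The match has perfect information. In Lemma \ref{lem:quant}, its root law is the quantile average of the root law for $n-1$ hands and the convolution of that law with a fair sign. These two laws are centered, with variances $w=w_{n-1}$ and $w+1$. By Minkowski's inequality,
\[
w_n\le\frac{(\sqrt w+\sqrt{w+1})^2}4=w+\frac12-\frac{(\sqrt{w+1}-\sqrt w)^2}4\le w+\frac12-\frac1{16(w+1)} .
\]
Since $w+1\le(n+1)/2$, summing gives
\[
\frac n2-w_n\ge\frac18\sum_{k=1}^n\frac1{k+1}\ge\frac18\log\Big(1+\frac n2\Big).
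\]
The rule $\underline\Phi$ satisfies (A1) and (A2) by Proposition \ref{prop:single}. \qed

\section{Proof of undecidability}\label{app:undec}

Let $\tau$ denote the normalized trace. We use $\mathrm{MIP}^*=\mathrm{RE}$ \cite{mip} in its tracial form; see also \cite{bcv}. From a Turing machine one can compute finite sets $\mathcal Q$ and $\mathcal B$, with $|\mathcal B|\ge2$, and a set $\mathcal F\subseteq(\mathcal Q\times\mathcal B)^2$, such that:
\begin{itemize}
\item If the machine halts, there are orthogonal projection matrices $P^s_a$, for $s\in\mathcal Q$ and $a\in\mathcal B$, with $\sum_aP^s_a=I$ for all $s$ and $P^s_aP^t_b=0$ for all $(s,a,t,b)\in\mathcal F$.
\item If it does not halt, all positive semidefinite matrices $P^s_a$ with $\sum_aP^s_a=I$ for all $s$ satisfy $\sum_{\mathcal F}\tau(P^s_aP^t_b)\ge1/2$.
\end{itemize}
Here $\mathcal F$ lists the losing answers to the question pairs that can be asked. We take the matrices to be real, as we may by identifying $\mathbb C$ with $\R^2$. We first express these conditions as linear equations in orthogonal matrices, in the spirit of the reduction of Connes' embedding problem to second moments of unitaries \cite{dj}.

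\paragraph{A linear system.}
Let $J_1,J_2,J_3$ be the $4\times4$ real matrices of the quaternion units, so that $J_k^\top=J_k^{-1}=-J_k$ and $J_1J_2=J_3$. We identify each fixed matrix $C$ with $C\otimes I_m$. Consider the following equations in $4m\times4m$ unknowns $U_0$, $X^s_a$, $W^s_{a,k}$ and $O_f$:
\begin{align}
5W^s_{a,k}&=3X^s_a+4U_0J_k &&(k=1,2,3),\label{eq:l1}\\
\textstyle\sum_a(U_0-X^s_a)&=2U_0 &&(s\in\mathcal Q),\label{eq:l2}\\
O_f&=X^s_a+X^t_b-U_0 &&(f=(s,a,t,b)\in\mathcal F).\label{eq:l3}
\end{align}
List the unknowns as a block row $U=(U_0,\dots,U_{N-1})$. The system reads $UC=0$ for a rational matrix $C$ that does not depend on $m$. Let $\Pi$ be the orthogonal projection of $\R^{4N}$ onto $\ker C^\top$. It is rational, and the system is equivalent to $U\Pi=U$. Its rank $d$ is at least 8, since $U_0$ and one of the $X^s_a$ can be chosen freely. For a matrix $B$ of any shape, write $\|B\|_2^2=\tr(B^\top B)/(4m)$.

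\begin{lemma}\label{lem:system}
If the machine halts, the system has a solution in orthogonal matrices for some $m$. One can compute a rational $\delta\in(0,1)$ with the following property. If the machine does not halt, then for no $m$ are there contractions $U_x$ with $U_0=I$, $\|U_x\|_2^2\ge1-\delta^2$ for all $x$, and $\|U-U\Pi\|_2\le\delta$.
\end{lemma}

\begin{proof}
If the machine halts, take $U_0=I$ and $X^s_a=I_4\otimes(I-2P^s_a)$, so that \eqref{eq:l2} holds. Each $X^s_a$ is symmetric and orthogonal and commutes with $J_k$. Hence \eqref{eq:l1} defines an orthogonal matrix. So does \eqref{eq:l3}, because $P^s_a+P^t_b$ is a projection.

Now suppose that contractions as described exist. Write $\approx$ for equality up to $O(\delta)$, measured in $\|\cdot\|_2$ for matrices. All implied constants are computable from the system and independent of $m$. Replace each $U_x$ by an orthogonal polar factor. This moves it by at most $\delta$, since $(1-t)^2\le1-t^2$ for singular values $t\in[0,1]$. The unknowns are now orthogonal, $U_0=I$, and \eqref{eq:l1}--\eqref{eq:l3} hold up to $O(\delta)$.

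Let $X=X^s_a$. Multiplying \eqref{eq:l1} on the left by its transpose gives $X^\top\approx J_kXJ_k^{-1}$ for each $k$. Conjugating $J_1XJ_1^{-1}\approx J_2XJ_2^{-1}$ by $J_1$ then gives $X\approx J_3XJ_3^{-1}\approx X^\top$. Thus $P^s_a=(2I-X-X^\top)/4$ is a positive semidefinite contraction with $P^s_a\approx(I-X)/2$. By \eqref{eq:l2}, $\Sigma_s=\sum_aP^s_a\approx I$. For orthogonal $X$ and $X'$,
\[
\|X+X'-I\|_2^2=1+2\tau[(I-X)^\top(I-X')].
\]
So \eqref{eq:l3} gives $\tau(P^s_aP^t_b)\approx0$ on $\mathcal F$.

To make the sums exact, let $\Lambda_s=\max(\Sigma_s,1)^{-1/2}$, defined by functional calculus. Replace each $P^s_a$ by $\Lambda_sP^s_a\Lambda_s$, and add the positive semidefinite matrix $I-\Lambda_s\Sigma_s\Lambda_s$ to one of them. Both this matrix and $\Lambda_s-I$ have norm at most $\|\Sigma_s-I\|_2$. The new matrices are positive semidefinite, sum to $I$ for each $s$, and satisfy $\sum_{\mathcal F}\tau(P^s_aP^t_b)=O(\delta)$. Choose $\delta$ so that this bound is below $1/2$. Then the machine must halt.
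\end{proof}

\paragraph{The game.}
Put $\varepsilon=\delta^2/(2N^2)$. Let $\mu$ be the law of $\ell^{-1}$ times a sum of $\ell^2$ independent fair signs. It is rational, with mean 0 and variance 1. Let $\psi$ be the increasing map that sends a standard normal variable $\xi$ to $\mu$, and put $\gamma^2=E[\psi(\xi)-\xi]^2$. By the central limit theorem and equality of second moments, $\gamma\to0$ as $\ell\to\infty$. Since $\gamma$ can be computed to any accuracy, we can find $\ell$ with $\gamma<\varepsilon/8$. Since $d\ge8$, we can also find a rational $\lambda$ such that
\[
w^*=(d-\lambda^2)/8\in(1-\varepsilon,\,1-\varepsilon/2).
\]

The cards are $x,y\in\{0,\dots,N-1\}$. In each round, player 1 draws $\alpha\sim\mu^{\otimes4}$ and an independent fair sign $\zeta$, and player 2 draws $\beta\sim\mu^{\otimes4}$. The payoff is $\alpha^\top\Pi_{xy}\beta+\lambda\zeta/N$, where $\Pi_{xy}$ is the $(x,y)$ block of $\Pi$. Over $m$ rounds,
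\[
V(Y)=m(d+\lambda^2)/N^2 .
\]

Let $\alpha(x)\in\R^{4m}$ collect the vectors that the plan of player 1 would play with card $x$, and define $\beta(y)$ likewise. An implementation amounts to an arbitrary coupling, across cards, of the sequences of actions. Let $K$ and $K'$ have blocks
\[
K_{xx'}=E[\alpha(x)\alpha(x')^\top],\qquad K'_{yy'}=E[\beta(y)\beta(y')^\top].
\]
Their diagonal blocks are identities, so all blocks are contractions and $\|K\|_2,\|K'\|_2\le N$.

The variable $E(Y|\plan^1,\plan^2)$ is the sum of $N^{-2}\sum_{x,y}\alpha(x)^\top\Pi_{xy}\beta(y)$ and the average over $x$ of the sign terms. The two parts are uncorrelated because $E\beta(y)=0$. Therefore
\begin{equation}\label{eq:w}
V(Y)-T_\ch\le\frac{m(4w+\lambda^2)}{N^2},\qquad\text{where } w=\frac{\tr(\Pi K\Pi K')}{4mN^2}.
\end{equation}
Equality holds if the same signs are used for every card. The right side of the inequality equals $V(Y)/2$ exactly when $w=w^*$.

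\paragraph{If the machine does not halt.}
Suppose that $w\ge1-\varepsilon$ for some $m$ and some implementations. By Cauchy--Schwarz, $\|K\Pi\|_2\ge\|\Pi K\Pi\|_2\ge(1-\varepsilon)N$. Hence
\[
\sum_{x,x'}\big(1-\|K_{xx'}\|_2^2\big)+\|K-K\Pi\|_2^2=N^2-\|K\Pi\|_2^2\le\delta^2 .
\]
All terms on the left are nonnegative, so the block row $U_x=K_{0x}$ contradicts Lemma \ref{lem:system}. Thus $w<w^*$, and $T_\ch>V(Y)/2$, for every $m$ and all implementations.

\paragraph{If the machine halts.}
Let $U$ be an orthogonal solution, and let $\xi,\xi'$ be independent standard normal vectors in $\R^{4m}$. Set $\alpha(x)=\psi(U_x^\top\xi)$ and $\beta(y)=\psi(U_y^\top\xi')$, with $\psi$ applied coordinatewise. Use one independent sequence of signs for all cards. These are implementations, because each $U_x^\top\xi$ is standard normal, and $K'=K$.

The vector $\alpha(x)-U_x^\top\xi$ has mean zero and covariance $\gamma^2I$. It follows that $K_{xx'}-U_x^\top U_{x'}$ has operator norm at most $2\gamma$, so $\|K-U^\top U\|_2\le2\gamma N$. Since $\Pi U^\top U\Pi=U^\top U$ and $\|U^\top U\|_2=N$,
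\[
w=\|\Pi K\Pi\|_2^2/N^2\ge(1-2\gamma)^2>1-\varepsilon/2>w^* .
\]
Equality holds in \eqref{eq:w}, so $T_\ch<V(Y)/2$.

The game therefore has the property in Theorem \ref{thm:undec} if and only if the machine does not halt. \qed

\end{document}
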